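# Simulating Hard Attention Can Require Exponentially Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers can simulate average-hard attention transformers at a temperature roughly proportional to the gap between attention scores, and for the usual constructions this temperature is inverse polynomial. We show that in general no simulation at inverse-polynomial temperature exists, even if the simulator is redesigned and has any constant number of layers. First, we give an explicit four-layer hard-attention transformer, with no position embeddings and with tokens of $O(\log n)$ bits, for which every softmax decoder needs inverse temperature $2^{n^{\Omega(1)}}$. Large position embeddings, large weights, or a small acceptance margin can substitute for low temperature only if they are equally extreme. Second, we show that over a binary alphabet with arbitrary position embeddings, the known dependence of the temperature on the gap is optimal up to a polynomial, for encoders as well as decoders.

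## 1 Introduction

Many results about what transformers can compute are proved for *average-hard attention transformers* (AHATs), in which a position averages the values at the highest-scoring positions and ignores the rest. Examples include simulations of Turing machines (Pérez et al., 2021), of temporal logic with counting (Barceló et al., 2024), and of S-RASP programs (Strobl et al., 2024). Deployed models are *softmax attention transformers* (SMATs). The usual link between the two is that softmax behaves like hard attention at low temperature.

Yang et al. (2024) made this link quantitative. Suppose that, on inputs of length $n$, the top attention score always exceeds the lower scores by a *gap* $\gamma(n)$. They proved that a temperature slightly below $\gamma(n)$ then suffices. They also observed that published constructions generally have inverse-polynomial gap. This case matters because polynomially large scores can be handled with $O(\log n)$ bits, the precision commonly assumed in the theory (Merrill and Sabharwal, 2023).

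We address the question that remains: *Can every hard-attention transformer be simulated by soft attention at inverse-polynomial temperature?*

An AHAT with a tiny gap is not by itself a counterexample, because the simulator could use more layers and a different algorithm. A negative answer needs a single AHAT and a lower bound against simulators of every constant depth. The existing methods do not provide this:

1. Sensitivity bounds (Hahn, 2020) concern the factor $1/n$ lost in averaging, which polynomial scaling already overcomes.
2. Circuit classes are too coarse. AHATs with rational parameters and embeddings of polynomial bit length are in $\mathsf{TC}^0$ (Chiang, 2025), and once the input is polynomially padded, precision beyond logarithmic adds no power (Merrill and Sabharwal, 2025; Svete et al., 2026).
3. Communication arguments give precision bounds for one layer (Sanford et al., 2023; Chakrabarti et al., 2026). Chen et al. (2024) handle $L$-layer decoders, but with a composition task that gets deeper as $L$ grows.

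We show that the answer is no. Our bounds, summarized in Table 1, are on the *scale* of the simulator. This is the largest of its inverse temperature, embedding entries, weights, widths, and inverse acceptance margin.

| | AHAT | Vocabulary size | Simulator | $\log R$ necessary | $\log R$ sufficient |
|---|---|---|---|---|---|
| §4 | explicit, no PE | $O(n^2)$ | any decoder | $n^{\Omega(1)}$ | $O(n)$ |
| §4 | the same | $(\log n)^{\omega(1)}$ | any decoder | $(\log n)^{\omega(1)}$ | $O(n)$ |
| §5 | $b(n)$-bit PE | $2$ | any masking | $\Omega(b(n))$ | $O(b(n))$ |

**Table 1:** The scale $R$ needed by softmax simulators of constant size. The lower bounds are new, and the upper bounds follow from Yang et al. (2024). PE = position embedding, and $\log n\le b(n)\le n/2$.

Our main result (Section 4) concerns a simple task: checking that a signed sum of group averages is zero. A four-layer AHAT solves it without position embeddings. Every softmax decoder of constant depth and key dimension needs scale $2^{n^{\Omega(1)}}$, even if its weights depend on $n$. As in several earlier lower bounds (Sanford et al., 2023; Chen et al., 2024), the vocabulary grows with $n$. Any growth faster than polylogarithmic rules out polynomial scale.

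The proof rests on a property of softmax that holds at every temperature (Section 3). The contribution of $s$ tokens to an attention head can be described by a list of $\mathrm{poly}(s)$ short summaries, each valid on a simplex of queries. The length of the list depends on neither the temperature nor the precision. A decoder therefore accesses its context much as an algorithm accesses a small data structure, and we can apply the richness method of Miltersen et al. (1998).

Our second result (Section 5) uses a binary alphabet and allows the simulator any masking, at the cost of a non-explicit position embedding. It shows that inverse temperature $\gamma^{-\Omega(1)}$ can be necessary for gaps anywhere from inverse polynomial to inverse exponential. Section 6 draws consequences for precision, depth, and chain of thought.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. Logarithms have base 2, and $\|\cdot\|$ is the maximum norm.

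### 2.2 Transformers

We use the model of Yang et al. (2024). Position $i$ of a string $w_1\cdots w_n$ starts with the vector $\mathrm{WE}(w_i)+\mathrm{PE}_n(i)\in\mathbb R^D$. Each of $L$ layers applies one attention head and then a two-layer ReLU feed-forward network (FFN), both with residual connections. A layer with several heads counts as several layers.

A head applies linear maps to obtain queries $q_i\in\mathbb R^d$, keys $k_j\in\mathbb R^d$, and values $v_j\in\mathbb R^D$. We call $d$ the *key dimension*. The scores are $s_{ij}=q_i\cdot k_j/\sqrt d$, and the output at $i$ is a weighted average of the values.

- In an AHAT, the weights are uniform on the positions of maximum score.
- In a $\tau$-SMAT, they are proportional to $e^{s_{ij}/\tau}$. The temperature $\tau$ may depend on $n$ and $i$.

A head may be unmasked, future-masked ($j\le i$), or past-masked ($j\ge i$). A *decoder* has only future-masked heads.

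A transformer recognizes a language with *margin* $\mu(n)>0$ if a designated output coordinate at position $n$ is at least $\mu(n)$ on members and at most $-\mu(n)$ on non-members. Let $x_{\max}(n)\ge1$ bound the entries of the initial vectors. An AHAT has *gap* $\gamma(n)$ if, on every input of length $n$ and in every head and position, each non-maximal score is at least $\gamma(n)$ below the maximum.

**Theorem 1** (Yang et al., 2024, §5). *Let $T$ be an AHAT with gap $\gamma(n)\le 1$, and let $\epsilon(n)$ be inverse polynomial. There is a temperature with*
$$\frac1{\tau(n)}=O\!\left(\frac1{\gamma(n)}\log\frac{n\,x_{\max}(n)}{\gamma(n)}\right)$$
*at which the $\tau$-SMAT with the same parameters reproduces the outputs of $T$ to within $\epsilon(n)$.*

The alphabet enters their proof only through $\gamma$ and $x_{\max}$, so it may depend on $n$.

**Definition 2.** The *scale* $R(n)$ of a $\tau$-SMAT that recognizes a language is the maximum of $2$, $1/\tau$, $1/\mu(n)$, $x_{\max}(n)$, the absolute values of its parameters, and its widths.

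If the parameters are fixed, the embeddings are bounded, and the margin is constant, then $R(n)=O(1+1/\tau)$.

### 2.3 Precision

Our main lower bound uses nothing about a decoder except the form of its attention, so we prove it in a more general model.

**Definition 3.** A *soft decoder* with $L$ layers and dimensions $d,D$ gives each position $i$ an initial state determined by $w_i$. In each layer, the state at $i$ determines $q_i,k_i\in\mathbb R^d$ and $v_i\in\mathbb R^D$. The next state is determined by the current state and
$$c_i=\frac{\sum_{j\le i}e^{q_i\cdot k_j}v_j}{\sum_{j\le i}e^{q_i\cdot k_j}}.$$
The final state at the last position determines whether to accept, to reject, or to append an *extra token* and continue. All of these dependencies are arbitrary functions, which may vary with the position, the layer, and $n$.

A $\tau$-SMAT decoder is a soft decoder, with the factor $1/(\tau\sqrt d)$ absorbed into its queries. Extra tokens model chain of thought and trailing padding.

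**Definition 4.** In a *$p$-perturbed run*, each attention output $c_i$ may be replaced, as it is computed, by any vector within distance $2^{-p}$. A soft decoder decides $\mathcal L\subseteq\Sigma^n$ *with precision $p$ and at most $m$ extra tokens* if, in every $p$-perturbed run on every input in $\Sigma^n$:

(a) all queries, keys, and values have norm at most $2^p$;

(b) the correct decision is reached after at most $m$ extra tokens.

We take $p$ to be a positive integer. A decoder that has precision $p$ also has every larger precision.

**Lemma 5.** *A $\tau$-SMAT decoder of constant depth that recognizes a language with scale $R$ decides it with precision $O(\log R)$.*

*Proof.* See Appendix A. ∎

## 3 Summarizing Soft Attention

In this section, we bound what later positions can learn from a block of $s$ earlier positions. A query carries about $dp$ bits, so the block might seem to act as a table with $2^{dp}$ entries. We show that it acts as a table with only $s^{O(d^2)}$ short entries.

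### 3.1 One Head

A block with keys $k_1,\dots,k_s$ and values $v_1,\dots,v_s$ contributes
$$Z(q)=\sum_{j=1}^s e^{q\cdot k_j}\qquad\text{and}\qquad S(q)=\sum_{j=1}^s e^{q\cdot k_j}v_j$$
to the denominator and numerator of a head. A *summary* is a partial function $\phi=(Z_\phi,S_\phi)$ from $\mathbb R^d$ to $\mathbb R\times\mathbb R^D$.

**Lemma 6.** *There is an absolute constant $c$ with the following property. Let $d,D,s,p$ be positive integers with $p\ge\log(sd)$, and put*
$$\varepsilon=2^{-2p-2},\qquad M=s\,(2s^2+2d)^{d(d+1)}.$$
*There is a set $\mathcal S$ of summaries, with $\log|\mathcal S|\le D(cp)^{d+2}$, such that every block of $s$ keys and values of norm at most $2^p$ has a subset $\mathcal A\subseteq\mathcal S$ satisfying:*

*(a) $|\mathcal A|\le M$;*

*(b) the domains of the summaries in $\mathcal A$ cover $[-2^p,2^p]^d$;*

*(c) for every $\phi\in\mathcal A$ and every $q$ in its domain,*
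$$|Z_\phi(q)-Z(q)|\le\varepsilon Z(q)\qquad\text{and}\qquad\|S_\phi(q)-S(q)\|\le\varepsilon Z(q).$$

*Proof.* See Appendix B. ∎

We call $\mathcal A$ an *atlas* for the block. To build it, we cover the query space by simplices on which each key either stays close to the top score or stays far below it. The far keys are dropped, and the close keys are merged into one polynomial of low degree.

Polynomial approximation of attention is due to Alman and Song (2023). Gupta et al. (2025) and Huang and Chen (2026) combine it with geometric decompositions to compute attention quickly in fixed dimension at any temperature. We use similar ingredients for a lower bound. For that purpose it matters that $M$ does not depend on $p$, and that each summary specifies its own domain of validity.

### 3.2 A Whole Decoder

We now divide the input into a fixed prefix $P$, a block $U$, and a suffix $X$.

**Theorem 7.** *Suppose a soft decoder with $L$ layers and dimensions $d,D$ decides $\mathcal L\subseteq\Sigma^n$ with precision $p\ge\log(sd)$ and at most $m$ extra tokens. Fix $P\in\Sigma^{n-s-m}$, and for $U\in\Sigma^s$ let*
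$$Y(U)=\{X\in\Sigma^m : PUX\in\mathcal L\}.$$
*There is a family $\mathcal F$ of subsets of $\Sigma^m$, with*
$$\log|\mathcal F|\le 2mLD(cp)^{d+2},$$
*such that every $Y(U)$ is a union of at most $M^{2mL}$ members of $\mathcal F$.*

*Proof.* Call the $m$ positions of $X$ and the $m$ positions after them *late*. A *certificate* $\kappa$ assigns a summary in $\mathcal S$ to each of the $2mL$ pairs of a late position and a layer.

**Step 1: Replay.** Given $\kappa$ and $X$, we replay the decoder without knowing $U$. Compute the states on $P$ exactly; by future masking, they depend only on $P$. Then process the late positions from left to right, taking each through all its layers.

At position $i$ in a given layer, let $q$ be the query and $\phi$ the assigned summary. Let $Z'$ and $S'$ be the contributions to the denominator and numerator from $P$ and from the late positions up to $i$. As the attention output, use
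$$\hat c=\frac{S_\phi(q)+S'}{Z_\phi(q)+Z'}.$$
Abort if $q$ is outside the domain of $\phi$, if the denominator is not positive, or if the late positions run out before a decision.

Let $A_\kappa$ be the set of $X$ on which the replay accepts, and let $\mathcal F$ consist of all sets $A_\kappa$. Then $|\mathcal F|\le|\mathcal S|^{2mL}$, which gives the size bound.

**Step 2: Soundness.** Fix $U$ and compute the states on $PU$ exactly. They do not depend on $X$. An exact run is a perturbed run, so the keys and values on $U$ have norm at most $2^p$, and Lemma 6 gives an atlas for each layer. Call $\kappa$ *honest* if each of its summaries belongs to the atlas of the corresponding layer. At most $M^{2mL}$ certificates are honest.

We claim that, until it aborts, a replay with an honest certificate is an initial part of a $p$-perturbed run on $PUX$. Suppose this holds before some attention step. Any initial part extends to a complete perturbed run, so the current query and all values have norm at most $2^p$. The exact attention output at this step,
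$$c_i=\frac{S(q)+S'}{Z(q)+Z'},$$
is an average of values, so $\|c_i\|\le2^p$. If $q$ is in the domain of $\phi$, then $Z_\phi(q)+Z'\ge(1-\varepsilon)Z(q)>0$, and
$$\|\hat c-c_i\|=\frac{\|(S_\phi(q)-S(q))-(Z_\phi(q)-Z(q))\,c_i\|}{Z_\phi(q)+Z'}\le\frac{\varepsilon(1+2^p)}{1-\varepsilon}\le2^{-p}.$$
This proves the claim. Perturbed runs decide correctly, so $A_\kappa\subseteq Y(U)$ for every honest $\kappa$.

**Step 3: Completeness.** Given $X\in Y(U)$, choose the summaries as the replay proceeds. By Step 2, each query lies in $[-2^p,2^p]^d$, so some summary in the appropriate atlas has it in its domain. The replay is then a complete perturbed run, and it accepts. Fill the unused entries of the certificate arbitrarily from the atlases. This gives an honest $\kappa$ with $X\in A_\kappa$.

Hence $Y(U)$ is the union of the sets $A_\kappa$ over the honest certificates. ∎

## 4 Sums of Group Averages

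We now give a language that is easy for hard attention but has no cover of the kind provided by Theorem 7 unless $p$ is large.

### 4.1 The Language

**Definition 8.** The vocabulary $\Sigma_N$ has two kinds of token:

- *items* $\mathsf{item}(a,r)$, with a label $a\in[N]$ and an amount $r\in\{0,1,\frac12,\dots,\frac1N\}$;
- *requests* $\mathsf{req}(\sigma,a,b)$, with a sign $\sigma\in\{+1,-1\}$ and labels $a,b\in[N]$.

The *result* of a request is $\sigma$ times the mean amount of the earlier items whose label is $a$ or $b$. It is $0$ if there are no such items. The language $\mathsf{MEANS}_N$ consists of the strings whose results sum to zero.

For example, the string
$$\mathsf{item}(1,\tfrac12)\ \ \mathsf{item}(2,\tfrac16)\ \ \mathsf{item}(3,\tfrac13)\ \ \mathsf{req}(+1,1,2)\ \ \mathsf{req}(-1,3,3)$$
has results $\frac13$ and $-\frac13$, so it belongs to $\mathsf{MEANS}_6$.

There are at most $4N^2$ tokens. On inputs of length $n$ we always take $N=N(n)\le n$.

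### 4.2 Hard Attention

We first show that hard attention can test whether a number is zero.

**Lemma 9.** *Suppose that each position $i$ holds a number $F_i$ and a bit $\beta_i$, and that both bit values occur whenever $F_n\ne0$. Then two future-masked AHAT layers can output, at position $n$, the value $1$ if $F_n=0$ and $-1$ otherwise. Their gap is at least a constant times the least nonzero $|F_i|$.*

*Proof.* Use two heads with values $\beta_j$ and with scores proportional to $F_i\beta_j$ and $-F_i\beta_j$. Let their outputs at position $n$ be $f_+$ and $f_-$. If $F_n=0$, both heads are uniform, so $f_+=f_-$. Otherwise $\{f_+,f_-\}=\{0,1\}$. An FFN computes $1-2|f_+-f_-|$. ∎

**Proposition 10.** *One four-layer AHAT decoder, with rational parameters and no position embedding, recognizes $\mathsf{MEANS}_N$ for every $N$ with margin $1$. Its word embeddings are rationals of $O(\log N)$ bits, and its gap is at least $2^{-O(n)}$.*

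*Proof.* In the first layer, an item with label $x$ and amount $r$ has key $(1,x,x^2,x^3,x^4,0)$, value $r$, and query zero. A request has key $(0,0,0,0,0,1)$ and value $0$. The query of $\mathsf{req}(\sigma,a,b)$ lists the five coefficients of the polynomial $-(x-a)^2(x-b)^2$, followed by $-\frac12$. All these numbers are stored in the word embedding, together with the sign $\sigma$ (taken to be $0$ for items) and a bit $\beta$ that marks items.

Up to the factor $1/\sqrt d$, a request gives score $0$ to matching items, $-\frac12$ to requests (including itself), and at most $-1$ to other items. Its attention output $y\in[0,1]$ is therefore the required mean, or $0$ if no item matches. The FFN computes
$$\sigma y=\mathrm{ReLU}(y+\sigma-1)-\mathrm{ReLU}(y-\sigma-1),$$
which is the result at a request and $0$ at an item.

The second layer uses uniform attention to compute $F_i$, the sum of the results up to position $i$ divided by $i$. If $F_n\ne0$, both kinds of token occur. So the last two layers can apply Lemma 9.

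Let $\lambda=\mathrm{lcm}(1,\dots,n)$, which is at most $3^n$ (Hanson, 1972). Since $N\le n$, every result is a multiple of $1/\lambda^2$. Thus every nonzero $|F_i|$ is at least $1/(n9^n)$. ∎

By Theorem 1, a $\tau$-SMAT recognizes this language with $1/\tau=2^{O(n)}$.

### 4.3 Soft Attention

**Theorem 11.** *Let $N\le n$, and let $m$ be an integer with*
$$(128d^2L)^2\le m\le N^{1/(400d^2L)}.$$
*Suppose a soft decoder with $L$ layers and dimensions $d,D$ decides $\mathsf{MEANS}_N$ on inputs of length $n$, with precision $p\ge4\log m$ and at most $m$ extra tokens. Then*
$$m\le4LD(cp)^{d+2}.$$

In the proof, the block $U$ describes a hyperplane and the suffix $X$ describes a point. The input is accepted when the point lies on the hyperplane. We show that each hyperplane needs a large set in its cover, and that a large set lies on few hyperplanes. This follows the richness argument that Miltersen et al. (1998) applied to subspace membership; see Wang and Yin (2014) for its extension to certificates.

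We use the following standard fact twice.

**Lemma 12.** *If $G\subseteq\mathbb R$ is finite, an affine subspace of $\mathbb R^m$ of dimension $r$ contains at most $|G|^r$ points of $G^m$.*

*Proof.* The projection onto some $r$ coordinates is injective on the subspace. ∎

*Proof of Theorem 11.* Put $C=128d^2L$, so that $m\ge C^2$ and $N\ge m^{3C+2}$.

**Step 1: Two grids.** Let $\pi_1,\dots,\pi_m$ be the first $m$ primes. Each is at most $m^2$, so their product $\Lambda$ is at most $m^{2m}$. Let $\mathcal Z$ be the set of products of $C$ distinct primes from this list, and define
$$G=\{1/z : z\in\mathcal Z\},\qquad H=\Bigl\{\textstyle\sum_{t=1}^m e_t/\pi_t : e\in\{0,1\}^m\Bigr\}.$$
Then
$$|G|=\binom mC\ge(m/C)^C\ge m^{C/2}.$$
Also $|H|=2^m$, because the reduced denominator of $\sum_t e_t/\pi_t$ is the product of those $\pi_t$ with $e_t=1$.

For $u\in H^m$ and $x\in G^m$, the number $u\cdot x$ is a multiple of $\Lambda^{-2}$ in $[0,m^2]$. It therefore takes at most $m^{4m+2}+1\le m^{5m}$ values. For each $u$, choose $x^u\in G^m$ so that $u\cdot x^u$ is a most frequent value. Then
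$$\bigl|\{x\in G^m : u\cdot x=u\cdot x^u\}\bigr|\ge|G|^m\,m^{-5m}.\tag{1}$$

**Step 2: The inputs.** We define three strings.

- The prefix $P$ contains $m(z-1)$ copies of $\mathsf{item}(m+z,0)$ for each $z\in\mathcal Z$. It also contains enough copies of $\mathsf{item}(N,0)$ to make the total input length $n$.
- For $u\in H^m$, the block $U(u)$ begins with $m$ items for each label $a\in[m]$. Their amounts are the terms $e_t/\pi_t$ whose sum is $u_a$. The block ends with the requests $\mathsf{req}(-1,a,m+1/x^u_a)$ for $a\in[m]$. Its length is $s=m^2+m$.
- For $x\in G^m$, the suffix $X(x)$ consists of the requests $\mathsf{req}(+1,a,m+1/x_a)$ for $a\in[m]$.

We have $|\mathcal Z|\le m^C$, and $z\le m^{2C}$ for all $z\in\mathcal Z$. Apart from the filler items, the total length is thus at most $m^{3C+1}+m^2+2m\le N\le n$, and all labels are less than $N$. So these strings are well defined.

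A request with labels $a$ and $m+z$ matches exactly $mz$ items, with total amount $u_a$. Its result is $\pm u_a/(mz)$. Consequently,
$$P\,U(u)\,X(x)\in\mathsf{MEANS}_N\iff u\cdot x=u\cdot x^u.\tag{2}$$

**Step 3: Every $u$ needs a large set.** Since $sd\le m^4$, we have $p\ge\log(sd)$. Let $\mathcal F$ be the family given by Theorem 7. From $s\le m^3$ and $2s^2+2d\le m^5$ we get
$$M\le m^{3+5d(d+1)}\le m^{13d^2}.$$
So $Y(U(u))$ is a union of at most $m^{26d^2Lm}$ members of $\mathcal F$.

For $A\in\mathcal F$, write $A'=\{x\in G^m : X(x)\in A\}$. By (1) and (2), for each $u$ there is a member $A_u\subseteq Y(U(u))$ with
$$|A_u'|\ge|G|^m\,m^{-(5+26d^2L)m}\ge|G|^m\,m^{-Cm/4}\ge|G|^{m/2}.$$

**Step 4: A large set serves few $u$.** Fix $A\in\mathcal F$ with $|A'|\ge|G|^{m/2}$. By Lemma 12, the affine hull of $A'$ has dimension at least $m/2$.

If $A_u=A$, then (2) shows that $u\cdot x$ is constant on $A'$. So $u$ is orthogonal to all differences of points of $A'$. This confines $u$ to a subspace of dimension at most $m/2$ that depends only on $A$. By Lemma 12 again, at most $|H|^{m/2}=2^{m^2/2}$ vectors $u$ have $A_u=A$.

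There are $2^{m^2}$ vectors $u$, so $|\mathcal F|\ge2^{m^2/2}$. Comparing with Theorem 7 gives $m^2/2\le2mLD(cp)^{d+2}$. ∎

Our main result follows.

**Theorem 13.** *Let $N=N(n)\le n$ tend to infinity. Suppose a $\tau$-SMAT decoder with constant depth $L$, constant key dimension $d$, and width $D=N^{o(1)}$ agrees with the AHAT of Proposition 10 on all strings of length $n$ over $\Sigma_N$. Its parameters and embeddings may depend arbitrarily on $n$. Then, for all sufficiently large $n$, its scale satisfies*
$$\log R(n)\ge N^{\Omega(1/(d^3L))}.$$
*In particular:*

*(a) if $N=n$, then $R(n)\ge2^{n^{\Omega(1)}}$;*

*(b) if $N=(\log n)^{\omega(1)}$, then $R(n)$ is not polynomially or even quasi-polynomially bounded.*

*Proof.* Take $m=\lfloor N^{1/(400d^2L)}\rfloor$. By Lemma 5, the decoder has some precision $p$ with $4\log m\le p=O(\log R+\log m)$. For large $n$, Theorem 11 gives $cp\ge(m/(4LD))^{1/(d+2)}$. The right side is $N^{\Omega(1/(d^3L))}$, which dominates $\log m$. ∎

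Thus a simulator with fixed parameters, polynomially bounded embeddings, and inverse-polynomial margin needs temperature $2^{-n^{\Omega(1)}}$ when $N=n$.

## 5 Fixed Alphabets

We next keep the alphabet binary and allow the simulator any masking. The hard-attention transformer now has a position embedding, which we choose by counting. The argument is a relative of the classical count showing that threshold functions need large weights (Muroga, 1971).

**Theorem 14.** *Let $b=b(n)$ be an integer with $\log n\le b\le n/2$ for all large $n$. There is an AHAT decoder over $\{0,1\}$ with rational parameters, bounded position embeddings of $O(b)$ bits, and gap $\Omega(2^{-b}/n)$, such that:*

*(a) its language is recognized by a $\tau$-SMAT with $1/\tau=2^{O(b)}$;*

*(b) every $\tau$-SMAT of constant depth and widths that recognizes its language has scale $2^{\Omega(b)}$, whatever its masks, real parameters, and position embeddings.*

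*Proof.* Put $a_i=-2^{i-1}$ for $i\le b$, and choose integers $a_i\in[0,2^b)$ for $b<i\le n$. Let
$$\mathcal L_a=\Bigl\{w\in\{0,1\}^n : \textstyle\sum_i a_iw_i=0\Bigr\}.$$
A string whose only $1$ after position $b$ is at position $i$ belongs to $\mathcal L_a$ exactly when its first $b$ bits encode $a_i$. So different choices of $a$ give different sets, and there are $2^{b(n-b)}\ge2^{bn/2}$ of them.

**Step 1: Hard attention.** Let the position embedding hold $y_i=a_i/2^b$ and a bit marking position $1$. An FFN computes
$$w_iy_i=\mathrm{ReLU}(y_i+w_i-1)-\mathrm{ReLU}(-y_i+w_i-1).$$
Uniform attention averages these products, and Lemma 9 tests the average for zero. A nonzero average has magnitude at least $2^{-b}/n$. This gives the gap, and Theorem 1 gives (a).

**Step 2: Counting simulators.** Let $\mathcal C(n,k,R)$ be the family of subsets of $\{0,1\}^n$ recognized by $\tau$-SMATs of depth and widths at most $k$ and scale at most $R$.

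There are $O_k(1)$ choices of dimensions and masks. Given these, a transformer is specified by $O_k(n)$ numbers in $[-R,R]$: its parameters, its inverse temperatures, and the entries of its $2n$ possible initial vectors. As shown at the end of Appendix A, its output is $R^{O_k(1)}$-Lipschitz in these numbers.

The margin is at least $1/R$, so two such transformers accept the same strings if their numbers agree to within a suitable $R^{-O_k(1)}$. Dividing the parameter space into cubes of that side length gives
$$|\mathcal C(n,k,R)|\le R^{c_kn}\qquad(R\ge2),$$
where $c_k$ depends only on $k$.

**Step 3: Choosing the embedding.** For each large $n$, take the union of $\mathcal C(n,k,2^{b/(4c_k)})$ over all $k\le n$ with $4c_k\le b$. It has at most $n2^{bn/4}<2^{bn/2}$ members. Choose $a$ so that $\mathcal L_a$ is not one of them. Then a simulator of size $k$ has $R(n)>2^{b/(4c_k)}$ for all sufficiently large $n$. ∎

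Taking $b=\lfloor n/2\rfloor$ gives an AHAT that needs scale $2^{\Theta(n)}$. Intermediate values give a hierarchy: throughout the stated range, softmax transformers of scale $2^{O(b)}$ recognize strictly more languages than those of scale $2^{o(b)}$.

## 6 Some Consequences

In this section we take $N=n$ and keep the key dimension constant. Depth and width are also constant unless stated otherwise.

**Gaps cannot be enlarged.** One might hope to rewrite any AHAT so that its gap is inverse polynomial, and then apply Theorem 1. By Theorems 1 and 13, every AHAT decoder for $\mathsf{MEANS}_n$ with polynomially bounded embeddings and constant margin has gap at most $2^{-n^{\Omega(1)}}$.

**Logarithmic precision loses expressive power.** Consider a hard-attention decoder whose queries, keys, and values are multiples of $2^{-b}$ of magnitude at most $2^b$. Suppose its averages are exact and its position-wise functions, including any rounding, are arbitrary.

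Its unequal dot products differ by at least $2^{-2b}$, and its attention outputs are fractions with denominator at most $n2^b$. Distinct such fractions differ by at least $(n2^b)^{-2}$. After the queries are multiplied by a suitable $2^{O(b+\log n)}$, softmax approximates each output well enough that rounding to the nearest such fraction recovers it, even in a perturbed run.

The decoder is thus equivalent to a soft decoder with precision $O(b+\log n)$, and Theorem 11 gives $b=n^{\Omega(1)}$. So four layers of exact average-hard attention recognize a language that no constant number of log-precision layers recognizes. To our knowledge, this is the first explicit separation of this kind that holds at every constant depth. It contrasts with the equivalence under polynomial padding (Svete et al., 2026).

**Depth.** Suppose a soft decoder for $\mathsf{MEANS}_n$ has polylogarithmic precision and width. Take $m=\lceil\log n\rceil^a$ for a large constant $a$. If $L\le\log n/(400d^2\log m)$, the hypotheses of Theorem 11 hold and its conclusion fails. So the decoder needs $\Omega(\log n/\log\log n)$ attention heads in total to simulate four hard ones.

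**Chain of thought and padding.** The precision bound of Theorem 11 allows $\lfloor n^{1/(400d^2L)}\rfloor$ extra tokens. Hence $n^{o(1)}$ steps of chain of thought, or $n^{o(1)}$ trailing pause tokens, do not help.

**Other architectures.** Lemma 5 uses only Lipschitz bounds on the position-wise maps. Theorem 13 therefore also covers rotary position embeddings, other Lipschitz activation functions, and layer normalization whose stabilizing constant is at least $1/R$.

## 7 Conclusion

Soft attention at inverse-polynomial temperature cannot simulate every hard-attention transformer. The dependence on the gap in the simulation of Yang et al. (2024) persists when the simulator is given any constant number of layers, new parameters, and new position embeddings. A construction using average-hard attention therefore needs a bound on its gap, or some other argument, before it can be carried over to softmax transformers of moderate precision.

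Three cases remain open. Our explicit separation uses a growing vocabulary and applies to decoders, while our separation over a fixed alphabet is not explicit; we do not know an explicit example over a fixed alphabet. Theorem 11 gives nothing once the key dimension reaches $\log n$. Finally, our bounds concern correctness on all inputs, and we do not know how much a small error rate would reduce them.

## References

Josh Alman and Zhao Song. 2023. Fast attention requires bounded entries. In *NeurIPS*.

Pablo Barceló, Alexander Kozachinskiy, Anthony Widjaja Lin, and Vladimir Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. In *ICLR*.

Sayak Chakrabarti, Toniann Pitassi, and Josh Alman. 2026. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707.

Lijie Chen, Binghui Peng, and Hongxun Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

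David Chiang. 2025. Transformers in uniform $\mathsf{TC}^0$. *Transactions on Machine Learning Research*.

Shreya Gupta, Boyang Huang, Barna Saha, Yinzhan Xu, and Christopher Ye. 2025. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.

Michael Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *Transactions of the ACL*, 8:156–171.

Denis Hanson. 1972. On the product of the primes. *Canadian Mathematical Bulletin*, 15:33–37.

Zixuan Huang and Guozhang Chen. 2026. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.

William Merrill and Ashish Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *Transactions of the ACL*, 11:531–545.

William Merrill and Ashish Sabharwal. 2025. Exact expressive power of transformers with padding. In *NeurIPS*.

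Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. 1998. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49.

Saburo Muroga. 1971. *Threshold Logic and Its Applications*. Wiley.

Jorge Pérez, Pablo Barceló, and Javier Marinković. 2021. Attention is Turing-complete. *Journal of Machine Learning Research*, 22(75):1–35.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. 2023. Representational strengths and limitations of transformers. In *NeurIPS*.

Lena Strobl, Dana Angluin, David Chiang, Jonathan Rawski, and Ashish Sabharwal. 2024. Transformers as transducers. arXiv:2404.02040.

Anej Svete, William Merrill, Ryan Cotterell, and Ashish Sabharwal. 2026. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. In *ICML*. arXiv:2605.30523.

Yaoyu Wang and Yitong Yin. 2014. Certificates in data structures. In *ICALP*.

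Andy Yang, Lena Strobl, David Chiang, and Dana Angluin. 2024. Simulating hard attention using soft attention. arXiv:2412.09925.

## A Scale and Precision (Proof of Lemma 5)

Constants in this appendix may depend on $L$, but not on $n$.

Every position-wise map, including the query map with its factor $1/\tau$, is $R^{O(1)}$-Lipschitz and sends $0$ to a vector of norm $R^{O(1)}$. In a perturbed run, each attention output is within distance $1$ of an average of values. By induction on the layers, all states, queries, keys, and values have norm $R^{O(1)}$. This gives Definition 4(a) once $p$ is a large enough multiple of $\log R$.

For part (b), we use the inequality
$$\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|.\tag{3}$$
To see it, let $\alpha=\mathrm{softmax}(s)$. The derivative of $\alpha_j$ in direction $\delta$ is $\alpha_j(\delta_j-\sum_l\alpha_l\delta_l)$, and the absolute values of these derivatives sum to at most $2\|\delta\|$.

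Suppose the states of an exact run and a perturbed run differ by at most $\eta$ at every position before some layer. Then their values and scores differ by at most $R^{O(1)}\eta$. By (3), their states after the layer differ by at most $R^{O(1)}(\eta+2^{-p})$. After $L$ layers, the outputs differ by at most $R^{O(1)}2^{-p}$. For a suitable $p=O(\log R)$ this is less than $1/R\le\mu$, so the decision is unchanged. ∎

The same induction applies, with any masks, when the parameters, inverse temperatures, and initial vectors are each changed by at most $\eta$ within $[-R,R]$. Each layer multiplies the existing error by $R^{O(1)}$ and adds $R^{O(1)}\eta$. So the output changes by at most $R^{O(1)}\eta$, as used in Theorem 14.

## B Constructing an Atlas (Proof of Lemma 6)

Let $Q=[-2^p,2^p]^d$ and $t=9p$. By hypothesis, $s,d\le2^p$. Write $\bar v_j=(1,v_j)\in\mathbb R^{D+1}$, so that $\|\bar v_j\|\le2^p$. The function to be approximated is
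$$\Phi(q)=(Z(q),S(q))=\sum_{j=1}^s e^{q\cdot k_j}\bar v_j.$$

### B.1 Rounding the Keys

Round each key coordinate to the nearest multiple of $2^{-t}$. For $q\in Q$, each score changes by at most $d2^{p-t}\le2^{2p-t}$. So each exponential changes by a relative amount at most $2^{2p+1-t}$, and $\Phi(q)$ changes by at most
$$2^{3p+1-t}Z(q)\le\tfrac\varepsilon2Z(q).$$
Moreover, $Z(q)$ at most doubles.

It therefore suffices to treat the rounded keys and achieve error $\frac\varepsilon4Z(q)$ for them. From now on, $k_j$, $Z$, and $\Phi$ refer to the rounded keys.

### B.2 Covering the Queries

Consider the following equations in $y\in\mathbb R^d$:
$$y\cdot(k_j-k_{j'})=0,\qquad y\cdot(k_j-k_{j'})=t\qquad(j,j'\in[s]),$$
together with the $2d$ equations of the facets of $Q$. There are at most $h=2s^2+2d$ equations. A *corner* is a point of $Q$ that is the unique solution of some $d$ of them. There are at most $h^d$ corners.

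Let $j^*\in[s]$, and let $y_0,\dots,y_d$ be corners, not necessarily distinct. Put
$$g_{jr}=y_r\cdot(k_{j^*}-k_j).$$
Call the tuple $(j^*,y_0,\dots,y_d)$ *good* if every $j\in[s]$ satisfies one of the following:

- $0\le g_{jr}\le t$ for all $r$, in which case $j$ is *near*;
- $j$ is not near and $g_{jr}\ge t$ for all $r$, in which case $j$ is *far*.

The atlas will contain one summary for each good tuple, with domain $\mathrm{conv}(y_0,\dots,y_d)$. There are at most $sh^{d(d+1)}=M$ tuples, which proves (a).

For (b), take $q\in Q$. Choose $j^*$ maximizing $q\cdot k_j$, and let $J=\{j : q\cdot(k_{j^*}-k_j)\le t\}$. The conditions
$$y\in Q,\qquad 0\le y\cdot(k_{j^*}-k_j)\le t\ \ (j\in J),\qquad y\cdot(k_{j^*}-k_j)\ge t\ \ (j\notin J)$$
define a polytope containing $q$. Each vertex of this polytope satisfies $d$ linearly independent constraints with equality, so it is a corner. By Carathéodory's theorem, $q$ is a convex combination of $d+1$ vertices. Together with $j^*$, these form a good tuple.

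### B.3 Approximating on a Simplex

Fix a good tuple. For $q$ in its domain, let $\lambda(q)$ be the lexicographically least vector of convex coefficients with $q=\sum_r\lambda_ry_r$. This rule depends only on the corners. Writing $g_j(\lambda)=\sum_r\lambda_rg_{jr}$, we have
$$\Phi(q)=e^{q\cdot k_{j^*}}\sum_{j=1}^s e^{-g_j(\lambda(q))}\,\bar v_j.$$

If $j$ is far, then $e^{-g_j(\lambda(q))}\le2^{-t}$. If $j$ is near, then $g_j(\lambda(q))\in[0,t]$. On that interval, the Taylor polynomial $E(x)=\sum_{i<6t}(-x)^i/i!$ satisfies
$$|e^{-x}-E(x)|\le\frac{t^{6t}}{(6t)!}\le(e/6)^{6t}\le2^{-t}.$$

Define the vector-valued polynomial
$$W(\lambda)=\sum_{j\text{ near}}E(g_j(\lambda))\,\bar v_j.$$
It has at most $(6t)^{d+1}$ monomials. Obtain $\hat W$ by rounding each coefficient to the nearest multiple of $2^{-t}(6t)^{-(d+1)}$. Then $\|\hat W-W\|\le2^{-t}$ on $[0,1]^{d+1}$. The summary for this tuple is
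$$\phi(q)=e^{q\cdot k_{j^*}}\,\hat W(\lambda(q)).$$
Since $e^{q\cdot k_{j^*}}\le Z(q)$,
$$\|\phi(q)-\Phi(q)\|\le(s2^{p-t}+2^{-t})Z(q)\le2^{2p+1-t}Z(q)\le\tfrac\varepsilon4Z(q).$$
This proves (c).

### B.4 Counting the Summaries

Let $\mathcal S$ be the set of all summaries obtained in this way, over all blocks. A summary, including its domain, is determined by three pieces of data.

1. The rounded key $k_{j^*}$, which takes $O(dt)$ bits.
2. The $d+1$ corners. Each is given by $d$ equations with $d+1$ coefficients of $O(t)$ bits, for a total of $O(d^3t)$ bits.
3. The polynomial $\hat W$, which has at most $(D+1)(6t)^{d+1}$ scalar coefficients.

For near $j$, the coefficient of a monomial $\lambda^\alpha$ of degree less than $6t$ in $E(g_j(\lambda))$ is $\prod_r(-g_{jr})^{\alpha_r}/\alpha_r!$. Its magnitude is at most $e^{(d+1)t}$. So each coefficient of $W$ has magnitude at most $2^{2p}e^{(d+1)t}$, and after rounding it takes $O(dt)$ bits. Altogether,
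$$\log|\mathcal S|=O\bigl(d^3t+Ddt(6t)^{d+1}\bigr)\le D(cp)^{d+2}$$
for an absolute constant $c$. ∎
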